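# The Limits of Approximating Classes in the Explicit VC-Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal C$ be a class of Boolean functions on a finite set. Chattopadhyay, Klivans and Kothari construct $\epsilon$-approximations for $\mathcal C$ deterministically from an *approximating class*, a family $\mathcal F$ of bounded functions whose linear combinations of weight at most $W$ approximate $\mathcal C$. The running time grows with $|\mathcal F|$ and the output size grows with $W$. They take $\mathcal F$ to be the low-degree monomials.

We determine what any other choice can achieve for conjunctions at constant uniform error. On $\{-1,1\}^n$, for $W$ between a large constant and $2^{\sqrt{n/\log n}}$, the smallest class has $\log|\mathcal F|=\Theta(n/\log W)$. On points with a constant number of negative coordinates, we find the exact order for all but finitely many error values and a polynomial range of weights. There the low-degree monomials are not optimal, which answers a question of Chandrasekaran, Thaler, Ullman and Wan.

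We also prove a converse for a harder task. Every short deterministic summary of a set that remains accurate after a subset is deleted yields a small approximating class. When computation is unrestricted, the optimal length of such a summary is the approximate $\gamma_2$ norm of $\mathcal C$, up to logarithmic terms and an arbitrarily small constant change in the error.

## 1 Introduction

The VC-Theorem [VC71] guarantees that a small random sample from a finite set $X$ preserves the bias of every function in a class of low VC-dimension. A subset that preserves all of these biases to within $\epsilon$ is called an $\epsilon$-approximation. Chazelle and Matoušek [CM96] showed how to find one deterministically, in time exponential in the VC-dimension.

Chattopadhyay, Klivans and Kothari [CKK12] gave a faster method for classes with more structure. Suppose that every $c\in\mathcal C$ is within $\delta$, at each point of $X$, of a combination $\sum_{f\in\mathcal F}\alpha_f f$ with $|f|\le1$ and $\sum|\alpha_f|\le W$. A low-discrepancy coloring for $\mathcal F$ then halves any $m$ points with error $O(W\sqrt{\log|\mathcal F|/m}+\delta)$. The halving can continue until about $W^2\log|\mathcal F|/\epsilon^2$ points remain, and it takes time polynomial in $|\mathcal F|$ and $|X|$.

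For conjunctions, low-degree monomials give time and size $2^{\tilde O(\sqrt n)}$ at constant error, while a random sample needs only $O(n)$ points. The authors note this loss in size as a drawback. Their argument allows any $\mathcal F$, so it raises the following question.

**Question 1.** *How far can the size and the running time be reduced by a better approximating class?*

To our knowledge, earlier lower bounds are of two kinds. Weight-degree tradeoffs [STT12, CTUW14, BMTW19, HV22] concern low-degree polynomials. Approximate rank bounds [Raz03, KS10, She11] cover every $\mathcal F$, but they ignore the weight and give only $|\mathcal F|\ge2^{\Omega(\sqrt n)}$. In work on private data release, Chandrasekaran, Thaler, Ullman and Wan [CTUW14, Section 1.1] asked whether low-degree monomials are the best choice on inputs of Hamming weight at most $k$ when $W=\mathsf{poly}(n)$.

### 1.1 Our Contributions

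Let $X_k$ be the set of points of $\{-1,1\}^n$ with at most $k$ negative coordinates. Let $N(X,W,\delta)$ be the least size of a class $\mathcal F$ as above for the monotone conjunctions on $X$. Implied constants may depend on the parameters declared fixed.

**Theorem 1.1** (The Hypercube)**.** *Fix $\delta\in(0,1)$. There is a constant $W_0$ such that, for all large $n$ and $W_0\le W\le2^{\sqrt{n/\log n}}$,*
$$\log N(\{-1,1\}^n,W,\delta)=\Theta(n/\log W).$$

The lower bound is the new part. It shows that a class which works on the whole cube and guarantees approximations of polynomial size must have $2^{\Omega(n/\log n)}$ members.

On sparse points, the choice of class makes a difference.

**Theorem 1.2** (Sparse Points)**.** *Fix $k\ge1$ and fix $\delta\in(0,1)$ outside a set of at most $k-1$ exceptional values. Let $d$ be the least degree of a polynomial that uniformly $\delta$-approximates $\mathrm{AND}_k$. There is a constant $W_0$ such that, for all large $n$ and $W_0\le W\le(n/\log n)^{d/2}$,*
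$$\log N(X_k,W,\delta)=\Theta\big(n/W^{2/d}\big).$$
*If every member of such an approximating class depends on at most $r$ coordinates, then $r=\Omega(n/W^{1/d})$.*

For example, at $W=n^{d/4}$ the best class has $2^{\Theta(\sqrt n)}$ members. Using all monomials up to some degree requires degree $\Omega(n^{3/4})$, and hence $2^{\Omega(n^{3/4})}$ members. This is the setting of [CTUW14], with their queries as our points and their records as our conjunctions. So the low-degree monomials are not optimal. On the other hand, the form $n^{1-\Theta(1/\sqrt k)}$ of their exponent holds for every class (Remark 3.1).

An algorithm could also tailor $\mathcal F$ to its input, and a single halving step only needs small average error [CKK12, Definition 3.1]. Our next result addresses both possibilities.

**Theorem 1.3** (Small Domains)**.** *Fix $C\ge1$ and $\delta\in(0,1)$. For all large $n$ there is a set $X\subseteq\{-1,1\}^n$ of size $O(n^{4C+5})$ with the following properties.*

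1. *$\log N(X,n^C,\delta)\ge n/2^{O(\sqrt{\log n})}$.*
2. *Every class that approximates the conjunctions on $X$ with weight $n^C$ and average error $1/n$ has size $2^{\Omega(n)}$.*

**Remark 1.1.** These theorems limit the method of approximating classes. They are not time lower bounds for arbitrary algorithms; for conditional hardness results of that kind, see Li, Ren and Zhong [LRZ26]. They also do not cover classes tailored to $X$ at constant average error. In agnostic learning, adapting to the distribution is known to improve on the exponent $\sqrt n$ [DKR25].

### 1.2 Our Contributions: A Converse

The sums $\sum_{x\in X}f(x)$, for $f\in\mathcal F$, can be updated when points are removed from $X$. We show that every deterministic summary with this ability comes with an approximating class.

Let $\mathcal C$ be a class of Boolean functions on a set $\Omega$ of size $U$, where $U,|\mathcal C|\ge2$. A *deletion-proof $\epsilon$-summary* of length $s$ is a map $\sigma$ from subsets of $\Omega$ to $\{0,1\}^s$ with the following property. Given $\sigma(X)$, a set $B\subsetneq X$ and $c\in\mathcal C$, one can determine $\mathbb E_{x\in X\setminus B}[c(x)]$ to within $\epsilon$. We place no restriction on computation. Let $s_\epsilon(\mathcal C)$ be the least possible length, and let $\gamma_\epsilon(\mathcal C)$ be the approximate $\gamma_2$ norm (Definition 2.2).

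**Theorem 1.4** (Summaries That Survive Deletions)**.** *For $0\le\delta<\epsilon<1$,*
$$\frac{\gamma_\epsilon(\mathcal C)}6-\log(U+1)\ \le\ s_\epsilon(\mathcal C)\ \le\ O\Big(\frac{\gamma_\delta(\mathcal C)}{\epsilon-\delta}\log^{3/2}U\sqrt{\log|\mathcal C|}+\log^2U\Big).$$
*Moreover, let $\lambda=s_\epsilon(\mathcal C)+\log(U+1)$ and $\eta\in(0,1)$. Then $\mathcal C$ has an approximating class of weight $6\lambda$, uniform error $\epsilon+\eta$ and size $O(\lambda^2\log(U|\mathcal C|)/\eta^2)$.*

**Corollary 1.5.** *Fix $\epsilon\in(0,1)$ and $k\ge3$. On $\{-1,1\}^n$, the length $s_\epsilon$ is $2^{\tilde\Theta(\sqrt n)}$ for conjunctions and $2^{\Theta(n)}$ for halfspaces. For depth-$k$ decision trees it lies between $\Omega(n^{k/2})$ and $O(n^{k/2+2})$.*

Thus, for this task, no deterministic method improves on the exponent $\sqrt n$ of [CKK12]. For decision trees, the optimal length is roughly the square root of the number of monomials. Randomized summaries of length $\mathsf{poly}(n)$ exist for all three classes when $B$ is independent of the coins [FIS08].

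**Comparison with Turnstile Streaming.** The reductions from streaming algorithms to linear sketches in [Gan08, LNW14] use very long streams and large multiplicities. Kallaugher and Price [KP20] show that the equivalence can fail without these. Our lower bound uses only sets and one batch of deletions, and our upper bound is nonlinear. Matrix factorizations also appear in turnstile algorithms [BKM+26], and the approximate $\gamma_2$ norm characterizes non-interactive local privacy [ENU20].

### 1.3 Our Approach

If $\mathcal F$ and $W$ are both small, then a single $f\in\mathcal F$ must be useful for a noticeable fraction of all conjunctions. We measure usefulness with a dual polynomial, lifted by Sherstov's pattern matrix method [She11]. The usual second moment estimate gives only the rank bound. We use a high moment instead and control it by hypercontractivity, as in the one-way communication bounds of [GKK+07, DM20]. The size of the dual polynomial is chosen according to $W$.

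The matching construction on sparse points replaces each conjunction by a weakly correlated sign vector from a short random list, in the manner of Wyner's soft covering [Wyn75]. An index of $\ell$ bits gives correlation about $\sqrt{\ell/n}$ with every coordinate. Naming $\ell$ coordinates gives only $\ell/n$ on average. This accounts for the two exponents in Theorem 1.2.

For the converse, we take a large family of sets with the same summary, build functions that vanish on it, and average their discrete derivatives near the family. For the upper bound, we color the sets using correlated sampling from a smooth density. That idea comes from the spherical cubes of [KORW08].

## 2 Preliminaries

Boolean functions take values in $\{-1,1\}$, and $\log$ has base 2. We identify $x\in\{-1,1\}^n$ with its set of negative coordinates. For $T\subseteq[n]$, the monotone conjunction $c_T$ equals $1$ exactly when $x\cap T=\emptyset$. We write $\mathbb E_X$ for the uniform average over $X$, and norms of functions are taken under the uniform distribution.

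**Definition 2.1** (Approximating Class, after [CKK12])**.** *A family $\mathcal F$ of functions $X\to[-1,1]$ is a uniform $(W,\delta)$-approximating class for $\mathcal C$ if every $c\in\mathcal C$ has a combination $g=\sum\alpha_ff$ of weight $\sum|\alpha_f|\le W$ with $\max_X|c-g|\le\delta$. For average error $\delta$, we require only $\mathbb E_X|c-g|\le\delta$.*

**Definition 2.2** (Approximate $\gamma_2$ Norm)**.** *The quantity $\gamma_\delta(\mathcal C)$ is the least $\gamma$ for which there are Euclidean vectors with $\|u_c\|\le\gamma$, $\|v_x\|\le1$ and $|\langle u_c,v_x\rangle-c(x)|\le\delta$ for all $c$ and $x$.*

### 2.1 Dual Polynomials

For a Boolean function $h$ on $\{-1,1\}^k$, let $E_\ell(h)$ be the least uniform error of a polynomial of degree at most $\ell$. The first fact is linear programming duality (see [She11]).

**Fact 2.3.** *If $E_{d-1}(h)\ge\theta>0$, then there is $\psi:\{-1,1\}^k\to\mathbb R$ with $\mathbb E|\psi|=1$, $\mathbb E[\psi h]\ge\theta$ and $\hat\psi(S)=0$ for all $|S|<d$.*

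**Fact 2.4** ([NS94, Pat92])**.** *For every $\theta<1$ there is $\alpha>0$ such that $E_\ell(\mathrm{AND}_k)\ge\theta$ for $\ell<\alpha\sqrt k$, and $E_\ell(\mathrm{MAJ}_k)\ge\theta$ for odd $k$ and $\ell<\alpha k$. Degree $O(\sqrt k)$ suffices to approximate $\mathrm{AND}_k$ to any fixed positive error.*

### 2.2 Two Inequalities

**Fact 2.5** (Hypercontractivity; see [OD14])**.** *For a real function $Q$ on a Boolean cube and $q\ge2$, we have $\|Q\|_q^2\le\sum_V(q-1)^{|V|}\hat Q(V)^2$.*

**Fact 2.6** (The Wills Functional [McM91, Vit96])**.** *Let $G$ be a standard Gaussian vector in $\mathbb R^r$, let $\varphi$ be the density of $\nu G$ for some $\nu>0$, and let $K\subseteq\mathbb R^r$ be compact and convex. Then*
$$\int\max_{z\in K}\varphi(y-z)\,dy\le\exp\Big(\frac1\nu\,\mathbb E\max_{z\in K}\langle G,z\rangle\Big).$$

## 3 Lower Bounds for Arbitrary Approximating Classes

This section proves the lower bounds in Theorems 1.1 and 1.2. Both follow from one statement.

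**Theorem 3.1** (Size Against Weight)**.** *Let $W\ge1$, $\eta>0$ and $b=\lfloor n/2k\rfloor\ge1$, and suppose $E_{d-1}(\mathrm{AND}_k)\ge\delta+\eta$. Every uniform $(W,\delta)$-approximating class $\mathcal F$ for the monotone conjunctions on $X_k$ satisfies*
$$\log(2|\mathcal F|)\ge\frac{bd}4\Big(\frac\eta W\Big)^{2/d}-2d.$$
*If every member of $\mathcal F$ depends on at most $r$ coordinates, then $r\ge b(\eta/W)^{1/d}$.*

We first describe the hard instances. Label $2kb$ of the coordinates by $[k]\times[b]\times\{-1,1\}$. For $j\in[b]^k$, $w\in\{-1,1\}^k$ and $a\in\{-1,1\}^{k\times b}$, define
$$x(j,w)=\{(i,j_i,w_i):i\in[k]\},\qquad T_a=\{(i,l,-a_{i,l}):i\in[k],\ l\in[b]\}.$$
Let $P\subseteq X_k$ be the set of all points $x(j,w)$, and write $c_a=c_{T_a}$. Put $z_i=w_ia_{i,j_i}$. The $i$th element of $x(j,w)$ lies in $T_a$ exactly when $z_i=-1$, so $c_a(x(j,w))=\mathrm{AND}_k(z)$. For each fixed $a$, a uniform point of $P$ gives a uniform $z$.

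Let $\psi$ be any function with $\mathbb E|\psi|=1$ and $\hat\psi(S)=0$ for $|S|<d$. Define
$$\psi_a(x(j,w))=\psi(z),\qquad Q_f(a)=\mathbb E_P[\psi_af].$$

**Lemma 3.2** (Moment Bound)**.** *For $f:P\to\mathbb R$ and $2\le q\le b+1$, we have $\|Q_f\|_q\le\big(\frac{q-1}b\big)^{d/2}\|f\|_2$.*

*Proof.* Let $f_j(w)=f(x(j,w))$. Expanding $\psi$ gives
$$Q_f(a)=\sum_{|S|\ge d}\hat\psi(S)\ \mathbb E_j\Big[\hat f_j(S)\prod_{i\in S}a_{i,j_i}\Big].$$
Distinct pairs $(S,j_S)$ give distinct monomials in $a$. The monomial for $(S,j_S)$ has degree $|S|$ and coefficient $\hat\psi(S)\,b^{-|S|}\,\mathbb E[\hat f_j(S)\mid j_S]$. We have $|\hat\psi(S)|\le1$, so by Jensen's inequality the squared coefficients for a fixed $S$ sum to at most $b^{-|S|}\mathbb E_j\hat f_j(S)^2$. Fact 2.5 and Parseval's identity now give
$$\|Q_f\|_q^2\le\sum_{|S|\ge d}\Big(\frac{q-1}b\Big)^{|S|}\mathbb E_j\hat f_j(S)^2\le\Big(\frac{q-1}b\Big)^d\|f\|_2^2.\qquad\square$$

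For nonempty sets $X\subseteq P$ and $A\subseteq\{-1,1\}^{k\times b}$, define
$$\mathrm{bias}_X(A)=\mathbb E_{x\in X}\big|\mathbb E_{a\in A}\psi_a(x)\big|.$$

**Lemma 3.3** (Biased Sets Are Small)**.** *If $A$ has density $2^{-\lambda}$ and $\mathrm{bias}_P(A)\ge\beta>0$, then $\lambda\ge\frac{bd}4\beta^{2/d}-2d$.*

*Proof.* Let $q=b\beta^{2/d}/4$. Since $\beta\le\mathbb E|\psi|=1$, we have $q\le b$. If $q<2$, the claimed bound is negative and there is nothing to prove. Otherwise let $f(x)$ be the sign of $\mathbb E_{a\in A}\psi_a(x)$. By Hölder's inequality and Lemma 3.2,
$$\beta\le\mathbb E_{a\in A}Q_f(a)\le2^{\lambda/q}\|Q_f\|_q\le2^{\lambda/q}(q/b)^{d/2}=2^{\lambda/q-d}\beta.$$
Hence $\lambda\ge qd$. $\square$

**Lemma 3.4** (A Shared Function)**.** *Let $X\subseteq P$, and let $\mathcal F$ consist of functions $X\to[-1,1]$. Suppose that every $a$ has a combination $g_a$ of weight at most $W$ with $\mathbb E_X[\psi_ag_a]\ge\eta$. Then some $A$ of density at least $1/(2|\mathcal F|)$ has $\mathrm{bias}_X(A)\ge\eta/W$.*

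*Proof.* For each $a$, some $f\in\mathcal F\cup-\mathcal F$ has $\mathbb E_X[\psi_af]\ge\eta/W$. Take the $f$ that serves the most values of $a$, and let $A$ be the set of those values. Average the inequality over $A$ and use $|f|\le1$. $\square$

*Proof of Theorem 3.1.* Take $\psi$ from Fact 2.3 with $\theta=\delta+\eta$. If $g_a$ approximates $c_a$, then
$$\mathbb E_P[\psi_ag_a]\ge\mathbb E_P[\psi_ac_a]-\delta\,\mathbb E_P|\psi_a|\ge\eta.\tag{1}$$
Lemmas 3.4 and 3.3 give the first claim.

For the second, suppose $f$ depends on at most $r$ coordinates. Call $i$ *active* for $j$ if $(i,j_i,1)$ or $(i,j_i,-1)$ is one of them. For uniform $j$, these $k$ events are independent and their probabilities sum to at most $r/b$. So at least $d$ indices are active with probability at most $(r/b)^d$.

When fewer than $d$ are active, $f_j$ has degree less than $d$ and $\mathbb E_w[\psi(z)f_j(w)]=0$. In all cases this expectation has absolute value at most $1$. Thus $|Q_f(a)|\le(r/b)^d$, and (1) gives $\eta\le W(r/b)^d$. $\square$

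*Proof of the lower bound in Theorem 1.1.* Let $\eta=(1-\delta)/2$, and take $\alpha$ from Fact 2.4 with $\theta=\delta+\eta$. Set $k=\lceil\log^2W\rceil$ and $d=\lceil\alpha\sqrt k\rceil$. Then $(\eta/W)^{2/d}\ge\eta^22^{-2/\alpha}$ and $bd=\Omega(n/\log W)$. In the stated range, $d=O(\log W)=o(n/\log W)$. Restrict the class to $X_k$ and apply Theorem 3.1. $\square$

*Proof of the lower bounds in Theorem 1.2.* The exceptional values are $E_\ell(\mathrm{AND}_k)$ for $1\le\ell<k$. Since $E_0=1$ and $E_k=0$, any other $\delta$ satisfies $E_d<\delta<E_{d-1}$. Apply Theorem 3.1 with $\eta=E_{d-1}-\delta$. The additive constants are negligible because $n/W^{2/d}\ge\log n$. $\square$

**Remark 3.1.** Theorem 3.1 also allows $k$ to grow. Fix $C$ and $\delta$, and let $k$ lie between a large constant and $\log^2n$. Taking $d=\lceil\alpha\sqrt k\rceil$ gives
$$\log N(X_k,n^C,\delta)=\Omega\big(n^{1-O(1/\sqrt k)}/\sqrt k\big).$$
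The polynomials of [CTUW14] have degree $n^{1-\Omega(1/\sqrt k)}$.

## 4 Constructing Optimal Approximating Classes

We now prove the matching upper bounds. The first is a variant of the block construction of Servedio, Tan and Thaler [STT12].

*Proof of the upper bound in Theorem 1.1.* Let $D=\lfloor(\log W)/3\rfloor$ and $m=\lfloor\delta D^2/2\rfloor$, with $W_0$ large enough that $D\ge3$ and $m\ge2$. Split $[n]$ into $m$ blocks of size at most $\lceil n/m\rceil$. Let $\mathcal F$ consist of the indicators $\mathbf 1[x\cap R=\emptyset]$ for all sets $R$ contained in at most $D$ blocks. Then
$$\log|\mathcal F|\le D\log(m+1)+D\lceil n/m\rceil=O(n/\log W).$$

Fix $T$, and let $u(x)$ be the fraction of blocks that are disjoint from $x\cap T$. Sampling $\ell\le D$ blocks independently expresses $u(x)^\ell$ as a convex combination of members of $\mathcal F$. Let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$, and put
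$$p(u)=\mathrm{Ch}_D\Big(\frac{mu}{m-1}\Big)\Big/\mathrm{Ch}_D\Big(\frac m{m-1}\Big).$$
The denominator is at least $1+D^2/m$. So $p(1)=1$, and $|p|\le\delta/2$ on $[0,1-1/m]$. It follows that $2p(u(x))-1$ is within $\delta$ of $c_T(x)$. The absolute values of the coefficients of $\mathrm{Ch}_D$ sum to at most $3^D$, so this combination has weight at most $2\cdot6^D+1\le8^D\le W$. $\square$

The second construction uses functions that may depend on all of the coordinates.

*Proof of the upper bound in Theorem 1.2.* Let $p$ be a multilinear polynomial of degree at most $d$ that approximates $\mathrm{AND}_k$ with error $E_d$. Let $w_0$ be its weight, and set
$$\eta=\delta-E_d>0,\qquad W_0=2w_0,\qquad\rho=(2w_0/W)^{1/d}\le1.$$
Add $k$ dummy coordinates. For each $x\in X_k$, fix a tuple $\bar x$ of $k$ distinct coordinates, made up of the elements of $x$ and some dummies. For $y\in\{-1,1\}^{n+k}$, define
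$$f_y(x)=\frac2W\,p(y_{\bar x}/\rho).$$
We have $|f_y|\le1$, because $|p(y_{\bar x}/\rho)|\le w_0\rho^{-d}=W/2$.

Given $T$, let $t\in\{-1,1\}^{n+k}$ be negative exactly on $T$, so that $c_T(x)=\mathrm{AND}_k(t_{\bar x})$. Put $L(y)=\prod_i(1+\rho t_iy_i)\ge0$. For uniform $y$,
$$\mathbb E L=1,\qquad\mathbb E L^2\le e^{\rho^2(n+k)},\qquad\mathbb E\big[\tfrac W2L(y)f_y(x)\big]=p(t_{\bar x}).$$
The last identity holds because, under the density $L$, the $y_i$ are independent with means $\rho t_i$.

Draw a batch of $M$ independent uniform vectors $y$. Call it *good* for $T$ if two conditions hold:

- The batch average of $L$ is at most $2$.
- For every $x\in X_k$, the batch average of $\frac W2L(y)f_y(x)$ is within $\eta$ of $p(t_{\bar x})$.

A good batch gives a combination of weight at most $W$ that is within $\delta$ of $c_T$. By Chebyshev's inequality, a batch fails to be good with probability at most
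$$\frac{e^{\rho^2(n+k)}}M\Big(1+\frac{|X_k|W^2}{4\eta^2}\Big).$$
Take the least $M$ that makes this at most $1/2$, and draw $n+1$ independent batches. With positive probability, each of the $2^n$ sets $T$ has a good batch. The functions $f_y$ from all the batches then form the required class, and
$$\log|\mathcal F|=O(\rho^2n+\log n+\log W)=O(n/W^{2/d}).\qquad\square$$

## 5 Lower Bounds on Small Domains

To prove Theorem 1.3, we pass to a random subset of $P$. The class $\mathcal F$ may depend on this subset, so we must preserve the bias of every set $A$ at once. The following lemma is proved in Appendix A.

**Lemma 5.1** (Subsampling)**.** *Suppose $|\psi|\le H$, and let $\tau\in(0,1)$. There is $m_0=O(nH^4/\tau^4)$ such that, for every $m\ge m_0$, a random subset $X\subseteq P$ of size $\min(m,|P|)$ has the following properties with probability greater than $1/2$.*

1. *For every $a$, the averages of $|\psi_a|$ and $\psi_ac_a$ over $X$ are within $\tau$ of their averages over $P$.*
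2. *For every nonempty $A$, we have $\mathrm{bias}_X(A)\le\mathrm{bias}_P(A)+2\tau$.*

*Proof of Theorem 1.3.* Let $k=\lfloor\log n\rfloor$ and $W=n^C$. We use one dual function for each part.

- For part 1, let $\eta=(1-\delta)/2$. Take $\psi$ from Facts 2.3 and 2.4, with $\theta=\delta+\eta$ and $d=\lceil\alpha\sqrt k\rceil$. Then $|\psi|\le2^k\le n$.
- For part 2, let $\eta=1/n$, $d=k$ and $\psi(z)=\prod_iz_i$. Then $|\psi|=1$ and $\mathbb E[\psi\cdot\mathrm{AND}_k]=2^{1-k}\ge2/n$.

In each case put $\tau=\eta/(8W)$. Both values of $m_0$ are $O(n^{4C+5})$, so a single set $X$ of at most this size satisfies Lemma 5.1 for both functions.

Let $g_a$ approximate $c_a$ on $X$. In part 1,
$$\mathbb E_X[\psi_ag_a]\ge(\delta+\eta-\tau)-\delta(1+\tau).$$
In part 2,
$$\mathbb E_X[\psi_ag_a]\ge(2/n-\tau)-1/n.$$
Both bounds are at least $3\eta/4$. Lemma 3.4 gives a set $A$ of density at least $1/(2|\mathcal F|)$ with $\mathrm{bias}_X(A)\ge3\eta/(4W)$. Hence $\mathrm{bias}_P(A)\ge\eta/(2W)$, and Lemma 3.3 yields
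$$\log(2|\mathcal F|)\ge\frac{bd}4\Big(\frac\eta{2W}\Big)^{2/d}-2d.$$
The right side is at least $n/2^{O(\sqrt{\log n})}$ in part 1 and is $\Omega(n)$ in part 2. $\square$

## 6 Summaries That Survive Deletions

This section proves Theorem 1.4 and its corollary. For $Y\subseteq\Omega$, we write $c(Y)=\sum_{x\in Y}c(x)$.

### 6.1 Approximating Classes from Summaries

*Proof of the lower bound and the last claim of Theorem 1.4.* Take an optimal summary, and let $\lambda=s_\epsilon(\mathcal C)+\log(U+1)$. Some nonempty family $\mathcal G$ of at least $2^{U-\lambda}$ sets shares one summary and one cardinality. For distinct $X,X'\in\mathcal G$, deleting $B=X\cap X'$ leads to the same answers for both sets. Since $|X\setminus B|=|X'\setminus B|=|X\triangle X'|/2$, we get
$$|c(X)-c(X')|\le\epsilon|X\triangle X'|\quad\text{for all }c\in\mathcal C.\tag{2}$$

We subtract from $c(\cdot)$ the standard Lipschitz extension of its restriction to $\mathcal G$:
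$$g_c(Y)=c(Y)-\min_{X\in\mathcal G}\big(c(X)+\epsilon|X\triangle Y|\big).$$
By (2), $g_c$ vanishes on $\mathcal G$. The minimum changes by at most $\epsilon$ when one point is added to $Y$, so
$$\big|g_c(Y\cup\{x\})-g_c(Y\setminus\{x\})-c(x)\big|\le\epsilon\quad\text{for all }Y\text{ and }x.\tag{3}$$
In particular, $|g_c(Y)|\le2\Delta(Y)$, where $\Delta(Y)=\min_{X\in\mathcal G}|X\triangle Y|$.

Consider the distribution $\mu(Y)=2^{-\Delta(Y)}/Z$ on subsets of $\Omega$. Its normalizing constant satisfies $Z\ge|\mathcal G|$. Its entropy is $\mathbb E_\mu\Delta+\log Z$, and this is at most $U$. Therefore
$$\bar\Delta:=\mathbb E_\mu\Delta\le\lambda.$$

Define $\tilde c(x)=\mathbb E_{Y\sim\mu}[g_c(Y\cup\{x\})-g_c(Y\setminus\{x\})]$. By (3), $|\tilde c(x)-c(x)|\le\epsilon$. Collecting the coefficient of each value of $g_c$ gives
$$\tilde c(x)=\mathbb E_{Y\sim\mu}[g_c(Y)f_Y(x)],\qquad f_Y(x)=\pm\Big(1+\frac{\mu(Y\triangle\{x\})}{\mu(Y)}\Big),\tag{4}$$
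where the sign is positive exactly when $x\in Y$. Adding or removing a point changes $\Delta$ by at most one, so $|f_Y|\le3$.

Only sets $Y\notin\mathcal G$ contribute to (4). Index two vectors by these sets:
$$u_c(Y)=\sqrt{\mu(Y)/\Delta(Y)}\;g_c(Y),\qquad v_x(Y)=\sqrt{\mu(Y)\Delta(Y)}\;f_Y(x).$$
Then $\langle u_c,v_x\rangle=\tilde c(x)$, $\|u_c\|^2\le4\lambda$ and $\|v_x\|^2\le9\lambda$. After rescaling, this shows $\gamma_\epsilon(\mathcal C)\le6\lambda$.

For the last claim, note that $\bar\Delta>0$, since $\epsilon<1$ forces $\tilde c\ne0$. Draw $Y$ with probability $\mu(Y)\Delta(Y)/\bar\Delta$. The variable $\bar\Delta\, g_c(Y)f_Y(x)/\Delta(Y)$ has mean $\tilde c(x)$ and absolute value at most $6\lambda$. By Hoeffding's inequality, some sample of $O(\lambda^2\log(U|\mathcal C|)/\eta^2)$ sets estimates all of these means to within $\eta$. The sampled functions $f_Y/3$ form the required class. $\square$

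### 6.2 Summaries from Factorizations

*Proof of the upper bound in Theorem 1.4.* Let $\eta=\epsilon-\delta$ and $\gamma=\gamma_\delta(\mathcal C)$. Take $u_c,v_x\in\mathbb R^r$ as in Definition 2.2, and put $v(X)=\sum_{x\in X}v_x$. For each $t\in\{2,4,\dots,2^{\lceil\log U\rceil}\}$, define a graph $\Gamma_t$ on the subsets of $\Omega$. Two sets are adjacent if
$$|X\triangle X'|\le t\quad\text{and}\quad|\langle u_c,v(X)-v(X')\rangle|>\eta t/2\ \text{ for some }c.$$
The summary of $X$ consists of $|X|$ and the color of $X$ in a fixed proper coloring of each $\Gamma_t$.

*Correctness.* Suppose distinct sets $X$ and $X'$ have the same summary. Choose $t$ with $t/2<|X\triangle X'|\le t$. The sets are not adjacent in $\Gamma_t$, so
$$|c(X)-c(X')|\le\eta t/2+\delta|X\triangle X'|\le\epsilon|X\triangle X'|.$$
If both contain $B$, then $|X\triangle X'|\le2|X\setminus B|$. The averages of $c$ over $X\setminus B$ and $X'\setminus B$ therefore differ by at most $2\epsilon$. So all averages consistent with the summary and with $B$ lie in an interval of length $2\epsilon$, and we answer with its midpoint.

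*The number of colors.* Fix $t$. Let $\varphi$ be the density of $\nu G$, where $G$ is a standard Gaussian vector and
$$\nu=\frac{\eta t}{\gamma\sqrt{32\ln(4|\mathcal C|)}}.$$
Let $J=\{y:|\langle u_c,y\rangle|\le\eta t/4\text{ for all }c\}$. A Gaussian tail bound and a union bound give $\int_J\varphi\ge1/2$. Associate with each set $X$ the region
$$R_X=\{(y,\xi)\in\mathbb R^{r+1}:\ y-v(X)\in J,\ \ 0<\xi<\varphi(y-v(X))\}.$$
Each region has volume at least $1/2$, and adjacent sets have disjoint regions.

Let $R_X^+$ be the union of $R_X$ and the regions of all neighbors of $X$. For every neighbor $X'$, the difference $v(X')-v(X)$ lies in $K=t\cdot\mathrm{conv}\{\pm v_x\}$. Since $\mathbb E\max_{z\in K}\langle G,z\rangle\le t\sqrt{2\ln(2U)}$, Fact 2.6 gives
$$\mathrm{vol}(R_X^+)\le M:=\exp\Big(\frac{8\gamma}\eta\sqrt{\ln(2U)\ln(4|\mathcal C|)}\Big).$$

Draw an infinite sequence of independent uniform points from the union of all the regions. *Select* $X$ if the first point that falls in $R_X^+$ lies in $R_X$. Each $X$ is selected with probability at least $1/(2M)$. If two adjacent sets were both selected, each of their two selecting points would lie in $R_X^+\cap R_{X'}^+$. The two points would then coincide, which contradicts $R_X\cap R_{X'}=\emptyset$. So the selected sets form an independent set in $\Gamma_t$.

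Repeat this experiment $\lceil2MU\rceil$ times. A given set is never selected with probability at most $e^{-U}<2^{-U}$. Hence some outcome covers every set, and $\Gamma_t$ has a proper coloring with $\lceil2MU\rceil$ colors. The summary has length $O(\log U\cdot\log(MU))$, as claimed. $\square$

### 6.3 Conjunctions, Halfspaces and Decision Trees

The estimates of $\gamma_\epsilon$ needed here are known [Raz03, She11]. We derive them for completeness.

*Proof of Corollary 1.5.* Use the construction of Section 3 with $b=2$ and with the number of blocks equal to the largest odd integer at most $n/4$. Let $h$ be AND or MAJ. On $P$, the function $x\mapsto h(z)$ is a threshold of $|x\cap T_a|$, so it is a conjunction or a halfspace respectively.

Let $\eta=(1-\epsilon)/2$, and take $\psi$ from Facts 2.3 and 2.4 with $\theta=\epsilon+\eta$. For a factorization attaining $\gamma_\epsilon$, argue as in (1) and apply Lemma 3.2 with $q=2$ to each coordinate of $v_x$. This gives
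$$\eta\le\mathbb E_a\big\langle u_a,\ \mathbb E_{x\in P}[\psi_a(x)v_x]\big\rangle\le\gamma_\epsilon\,2^{-d/2}.$$
So $\gamma_\epsilon\ge2^{\Omega(\sqrt n)}$ for conjunctions and $\gamma_\epsilon\ge2^{\Omega(n)}$ for halfspaces, and Theorem 1.4 gives the lower bounds. For the upper bounds, store the sums over $X$ of all monomials of degree $O(\sqrt n)$ in the first case, and store $X$ itself in the second.

A depth-$k$ decision tree has degree at most $k$ and a Fourier coefficient vector of length one. Hence $\gamma_0\le\big(\sum_{i\le k}\binom ni\big)^{1/2}$. Also $\log|\mathcal C|=O(\log n)$ and $\log U=n$, so $s_\epsilon=O(n^{k/2+2})$.

Conversely, the class contains the parities $\chi_S$ with $|S|=k$. The Cauchy–Schwarz inequality and Parseval's identity give
$$(1-\epsilon)\binom nk\le\sum_{|S|=k}\big\langle u_S,\ \mathbb E_x[\chi_S(x)v_x]\big\rangle\le\gamma_\epsilon\binom nk^{1/2}.$$
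For $k\ge3$, Theorem 1.4 then yields $s_\epsilon=\Omega(n^{k/2})$. $\square$

## A Subsampling the Domain

*Proof of Lemma 5.1.* We use Maurey's sampling argument. Let $R=\lceil H^2/\tau^2\rceil$. For a tuple $\mathbf a=(a^1,\dots,a^R)$, put
$$\Phi_{\mathbf a}(x)=\Big|\frac1R\sum_{i=1}^R\psi_{a^i}(x)\Big|.$$
There are at most $3\cdot2^{nR}$ functions of the forms $\Phi_{\mathbf a}$, $|\psi_a|$ and $\psi_ac_a$, and each is bounded by $H$. Hoeffding's inequality holds for sampling without replacement [Hoe63]. So, with probability greater than $1/2$, a sample of size at least $m_0=O(nRH^2/\tau^2)$ preserves all of their averages to within $\tau$. The same is trivially true when $X=P$. This proves the first property.

For the second, fix such an $X$ and any nonempty $A$. Draw $a^1,\dots,a^R$ independently and uniformly from $A$. By Jensen's inequality and the variance bound for an average of $R$ independent terms,
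$$\mathrm{bias}_X(A)\le\mathbb E_{\mathbf a}\mathbb E_X\Phi_{\mathbf a}\le\mathbb E_{\mathbf a}\mathbb E_P\Phi_{\mathbf a}+\tau\le\mathrm{bias}_P(A)+\frac H{\sqrt R}+\tau\le\mathrm{bias}_P(A)+2\tau.\qquad\square$$
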